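# Sharp Limits of Hierarchical Convex Multiobjective Optimization: Hypervolume and Optimal Reference Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical Euclidean reference point method of Banholzer and Volkwein treats a convex problem with $k$ cost functions by first solving its subproblems with fewer cost functions. We determine how much these subproblems reveal about the Pareto front. If the hypervolume is measured from an upper bound of the front, convex combinations of subproblem solutions already capture the fraction $1-1/k$ of it, and this constant is optimal. Omitting the top $q$ levels of the hierarchy loses a vanishing fraction in the worst case if and only if $q=o(\sqrt k)$. Both statements rest on a sharp volume inequality for anti-blocking sets.

For compact fronts and exactly known subproblem solutions, we then construct reference points that reach a prescribed coverage error with exactly the worst-case optimal number of further scalar problems. On fronts of positive area, this number exceeds the size of a best covering by a factor of at most $\sqrt k$ as the error tends to zero. No method that fixes its number of scalar problems from the subproblem solutions guarantees a smaller factor, even for strongly convex quadratic cost functions.

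*Keywords:* Convex multiobjective optimization, hierarchical algorithm, reference points, hypervolume, lower bounds, radial mean bodies.

## 1. Introduction

Scalarization methods approximate a Pareto front by solving one scalar problem per computed point. With three or more cost functions it is hard to know in advance which scalar problems are worth solving. Hierarchical methods obtain this information from subproblems, in which some cost functions are ignored; see [MGGS09, KSd15], and [GPD19] for the underlying structure.

For convex problems, Banholzer and Volkwein [BV19] proved that this approach is complete. Their scalar problems minimize the Euclidean distance to a reference point on the boundary $D$ of a shifted orthant. They show that the subproblems determine exactly which points of $D$ lead to Pareto optimal solutions, and that these points generate the whole front. They also observe that the computed points cluster, and they suggest that a better placement of the reference points might prevent this. A nonconvex variant is described in [BMV22], and methods that redistribute scalarization parameters iteratively are studied in [JHC26, JSC26].

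The subproblems are also known to determine the nadir point [ETP03]. They do not determine the front itself, and this limits every hierarchical method. We quantify the limit by answering two questions.

(i) How much of the hypervolume [ZT99] of the front is already fixed by the subproblems?

(ii) Given the subproblem solutions, how many further scalar problems are needed to guarantee a coverage error [Say00] of at most $\varepsilon$?

When the hypervolume is measured from an upper bound of the front, the answer to (i) is the sharp fraction $1-1/k$ (Theorem 4.2). The proof compares convex sets that have the same coordinate projections. The classical inequalities of Loomis and Whitney [LW49] and of Meyer [Mey88] bound the relevant volume ratio by $(k^k/k!)^{1/(k-1)}$. A dilation argument, of the kind used for shadow covering in [CKK14], gives $(k/(k-1))^k$. Both bounds tend to $e$. We show that the optimal constant is $k/(k-1)$, which tends to one (Theorem 3.1). We are not aware of an earlier statement of this inequality. Its main tool is the convexity of the radial mean bodies of Gardner and Zhang [GZ98], which builds on work of Ball [Bal88].

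For compact fronts, the answer to (ii) is the covering number of an explicit surface, for every $\varepsilon$ and every set of subproblem solutions (Theorem 5.4). The Euclidean reference point method attains this number once $D$ is replaced by that surface. The surface lies on the boundary of an intersection of cylinders, an object known in computer vision as a visual hull [Lau94]. Projecting from an outer approximation is also the idea of the adaptive algorithm in [AUU22]. On fronts of positive area our reference points oversample asymptotically by a factor of at most $\sqrt k$. This factor is optimal among methods that fix their number of scalar problems in advance (Theorem 5.6). For a covering of the admissible part of $D$, the factor can grow faster than exponentially in $k$ (Example 6.3).

Section 2 fixes the setting. Section 3 proves the volume inequality, and Section 4 applies it to the hypervolume. Section 5 treats the choice of reference points. Section 6 contains the extremal examples, and Section 7 lists what remains open.

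## 2. Convex Problems and Their Subproblems

Let $k\ge2$, and let $U_{ad}$ be a nonempty closed convex subset of a real Hilbert space. We study

$$\min_{u\in U_{ad}}J(u),\qquad J=(J_1,\dots,J_k).\tag{MOP}$$

**1 Assumption.** *Each $J_i:U_{ad}\to\mathbb R$ is convex, continuous and bounded below, and $J_i(u)\to\infty$ whenever $\|u\|\to\infty$ in $U_{ad}$.*

This is the standing hypothesis of [BV19].

**2.1 Notation.** Vectors are ordered componentwise, $|\cdot|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$ and $\mathbb R^k_+=[0,\infty)^k$. We write $x^{(j)}:=x-x_je_j$. The weight simplex is $\Delta_k:=\{\alpha\ge0\mid\sum_i\alpha_i=1\}$, and $\partial\Delta_k$ consists of the weights with a zero entry. The Pareto front $\mathcal F$ is the set of minimal elements of $K:=J(U_{ad})+\mathbb R_+^k$. For $\alpha\in\Delta_k$ we put

$$v(\alpha):=\min_{y\in K}\langle\alpha,y\rangle,\qquad F_{opt}(\alpha):=\{y\in\mathcal F\mid\langle\alpha,y\rangle=v(\alpha)\}.$$

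We use the following standard consequences of Assumption 1; see [BV19, Section 3].

* **(F1)** $K$ is closed, convex and bounded below. Hence every $y\in K$ lies above a point of $\mathcal F$.
* **(F2)** The sets $F_{opt}(\alpha)$ are nonempty and cover $\mathcal F$. If $\alpha>0$, every minimizer of $\langle\alpha,\cdot\rangle$ on $K$ lies in $\mathcal F$.
* **(F3)** The Euclidean projection $P$ onto $K$ is $1$-Lipschitz. For $z\notin K$ we have $P(z)-z=t\alpha$ with $t>0$, $\alpha\in\Delta_k$ and $\langle\alpha,P(z)\rangle=v(\alpha)$. Conversely, $P(y-t\alpha)=y$ for $y\in F_{opt}(\alpha)$ and $t\ge0$.

A reference point $z$ is **Pareto admissible** if $P(z)\in\mathcal F$. In that case the global solutions of

$$\min_{u\in U_{ad}}\tfrac12|J(u)-z|^2\tag{ERPP}$$

are exactly the $u$ with $J(u)=P(z)$ [BV19, Theorem 3.14].

**2.2 Definition.** For $1\le m\le k-1$, the set of **subproblem solutions of level $m$** is

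$$\mathcal B_m:=\bigcup\{F_{opt}(\alpha)\mid\alpha\in\Delta_k\text{ has at most }m\text{ nonzero entries}\}.$$

We abbreviate $\mathcal B:=\mathcal B_{k-1}$.

These are the Pareto optimal objective vectors that [BV19, Algorithm 1] has found after treating all subproblems with at most $m$ cost functions. All $k$ components of each vector are recorded.

**2.3 Lemma.** *Suppose that Assumption 1 holds. Let $y\in K$, and let $I\subset\{1,\dots,k\}$ have $m$ elements, $1\le m<k$. Then some $b\in\mathcal B_m$ satisfies $b_i\le y_i$ for all $i\in I$.*

*Proof.* Apply (F1) and (F2) to the subproblem $(J_i)_{i\in I}$. This gives a $u$ with $J_i(u)\le y_i$ for $i\in I$ that minimizes $\langle\alpha,J(\cdot)\rangle$ for some $\alpha\in\Delta_k$ supported in $I$. Any $b\in\mathcal F$ with $b\le J(u)$ lies in $F_{opt}(\alpha)$. □

## 3. A Volume Inequality for Anti-Blocking Sets

A set $A\subset\mathbb R^n_+$ is **anti-blocking** if it is nonempty, compact and convex, and if $0\le x\le y\in A$ implies $x\in A$. For $n\ge2$ put

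$$\widehat A:=\{x\in\mathbb R_+^n\mid x^{(j)}\in A\text{ for }j=1,\dots,n\}.$$

This is the largest set with the same projections onto the coordinate hyperplanes as $A$.

**3.1 Theorem.** *Every anti-blocking set $A\subset\mathbb R_+^n$, $n\ge2$, satisfies*

$$\operatorname{vol}(\widehat A)\le\frac n{n-1}\operatorname{vol}(A).$$

*Equality holds for the simplex $\{x\ge0\mid\sum_ix_i\le1\}$.*

By reflection, the same inequality holds for convex bodies that are symmetric in all coordinate hyperplanes, with equality for the cross-polytope.

We will split $\widehat A$ according to which coordinate is smallest. Splitting by the order of the coordinates is natural for permutation invariant sets, cf. [NT11]. Without that symmetry the coordinates must first be scaled correctly, and the following result supplies the scaling.

**3.2 Theorem** ([GZ98, Section 4]). *Let $A\subset\mathbb R^n$ be compact and convex with nonempty interior. For $x\in A$ and $w\ne0$ let $\rho_A(x,w):=\max\{t\ge0\mid x+tw\in A\}$. For every $s>0$, the function*

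$$w\mapsto\Big(\frac1{\operatorname{vol}(A)}\int_A\rho_A(x,w)^s\,dx\Big)^{-1/s},$$

*extended by zero at the origin, is a norm.*

For an anti-blocking set $A$ of positive volume, define $N(0):=0$ and

$$N(w):=\exp\Big(\frac1{\operatorname{vol}(A)}\int_A\log\max_i\frac{w_i}{x_i}\,dx\Big),\qquad w\in\mathbb R^n_+\setminus\{0\}.\tag{1}$$

The integral is finite because each $\log x_i$ is integrable on $A$.

**3.3 Lemma.** *The function $N$ is positively homogeneous, convex and continuous on $\mathbb R_+^n$. If $0\le w\le w'$ and $w\ne w'$, then $N(w)<N(w')$.*

*Proof.* Since $A$ is anti-blocking, $\rho_A(x,-w)=(\max_iw_i/x_i)^{-1}$ for $x\in A$ with $x>0$. Power means converge to the geometric mean as the exponent decreases to zero. Thus $N(w)$ is the limit, as $s\downarrow0$, of the norms of $-w$ from Theorem 3.2. This gives homogeneity and convexity.

The integrand in (1) is nondecreasing in $w$. The set $A$ contains a cube $[0,\eta]^n$ with $\eta>0$. If $w'_i>w_i$, then $w_i'/x_i>\max_lw_l/x_l$ on a subset of this cube of positive volume. This proves strict monotonicity. Finally, monotonicity and subadditivity give $|N(w)-N(w')|\le\sum_i|w_i-w'_i|N(e_i)$ for all $w,w'\ge0$. □

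**3.4 Lemma.** *There is $p>0$ with $N(p^{(j)})=1$ for all $j$.*

*Proof.* For $p\in\Delta_n$ set

$$g_j(p):=N(p^{(j)})-\min_lN(p^{(l)}),\qquad\sigma(p):=\sum_jg_j(p).$$

The continuous map $p\mapsto(p+g(p))/(1+\sigma(p))$ sends $\Delta_n$ into itself. By Brouwer's theorem there is $p$ with $g(p)=\sigma(p)p$.

If $p_j=0$, choose $i$ with $p_i>0$. Then $N(p^{(j)})=N(p)>N(p^{(i)})$, so $g_j(p)>0$. This contradicts $g_j(p)=\sigma(p)p_j$. Hence $p>0$. Some $g_j(p)$ vanishes, so $\sigma(p)=0$. All the values $N(p^{(j)})$ are therefore equal and positive, and it remains to rescale $p$. □

*Proof of Theorem 3.1.* Averaging the points $x^{(j)}$ shows that $(1-1/n)\widehat A\subset A$. We may therefore assume $\operatorname{vol}(A)>0$. Dividing the $i$-th coordinate by the number $p_i$ from Lemma 3.4 does not change the volume ratio. So we may also assume

$$N(b_j)=1\quad\text{for }b_j:=\mathbf 1-e_j,\quad j=1,\dots,n.$$

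Fix $j$ and $0<t\le1$. We have

$$b_j+te_j=\frac t{n-1}\sum_{l\ne j}b_l+\Big(1-t\,\frac{n-2}{n-1}\Big)b_j.$$

The coefficients are nonnegative and add up to $1+t/(n-1)$. Lemma 3.3 thus gives

$$\log N(b_j+te_j)-\log N(b_j)\le\frac t{n-1}.\tag{2}$$

Write $x=(x',x_j)$, where $x'$ collects the other coordinates, and let $h(x')$ be the smallest entry of $x'$. With $\log^+:=\max(\log,0)$, definition (1) turns (2) into

$$\int_A\log^+\frac{t\,h(x')}{x_j}\,dx\le\frac{t\operatorname{vol}(A)}{n-1}.$$

Substituting $x_j=ts$ yields

$$\int_{\mathbb R_+^{n-1}}\int_0^\infty\chi_A(x',ts)\log^+\frac{h(x')}s\,ds\,dx'\le\frac{\operatorname{vol}(A)}{n-1}.$$

Let $A_j:=\{x'\mid(x',0)\in A\}$. The indicator $\chi_A(x',ts)$ increases as $t\downarrow0$. Since $A$ is convex and contains a positive multiple of $e_j$, the limit is $1$ whenever $x'\in\lambda A_j$ for some $\lambda<1$. This covers almost all of $A_j$. Monotone convergence and $\int_0^h\log(h/s)\,ds=h$ now give

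$$\int_{A_j}h(x')\,dx'\le\frac{\operatorname{vol}(A)}{n-1}.\tag{3}$$

A point $x\in\widehat A$ whose smallest coordinate is $x_j$ satisfies $x'\in A_j$ and $0\le x_j\le h(x')$. The left side of (3) therefore bounds the volume of all such points. Summing over $j$ proves the inequality. Equality for the simplex follows from formula (7) below with $k=n$ and $m=n-1$. □

**3.5 Corollary.** *Let $A\subset\mathbb R_+^k$ be anti-blocking and $1\le q\le k/2$. Let $A'\subset\mathbb R^k_+$ be measurable, and suppose that setting any $q$ coordinates of any point of $A'$ to zero gives a point of $A$. Then*

$$\operatorname{vol}(A)\ge\Big(1-\frac1{\lfloor k/q\rfloor}\Big)^q\operatorname{vol}(A').$$

*Proof.* Choose disjoint index sets $I_1,\dots,I_q$ of size $n:=\lfloor k/q\rfloor\ge2$. Define anti-blocking sets by $A^0:=A$ and

$$A^l:=\{x\ge0\mid x^{(j)}\in A^{l-1}\text{ for all }j\in I_l\}.$$

Fix the coordinates outside $I_l$, apply Theorem 3.1 to each nonempty slice of $A^{l-1}$, and integrate. This gives $\operatorname{vol}(A^l)\le\frac n{n-1}\operatorname{vol}(A^{l-1})$. The hypothesis implies $A'\subset A^q$. □

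## 4. The Hypervolume Determined by the Subproblems

**4.1 Definition.** An **anchor** is a point $r\in\mathbb R^k$ with $y\le r$ for all $y\in\mathcal F$. The **hypervolume** of a set $Y\subset K$ is

$$\operatorname{HV}_r(Y):=\operatorname{vol}\big((Y+\mathbb R_+^k)\cap(r-\mathbb R_+^k)\big).$$

Let $c(k,m)$ be the largest constant such that

$$\operatorname{HV}_r(\operatorname{conv}\mathcal B_m)\ge c(k,m)\operatorname{HV}_r(\mathcal F)$$

holds for all problems that satisfy Assumption 1 and for all their anchors.

Anchors exist exactly when $\mathcal F$ is bounded, and the smallest one is the nadir point. No further optimization is needed to attain $\operatorname{HV}_r(\operatorname{conv}\mathcal B_m)$. Convex combinations of subproblem solutions $u^l$ are admissible and satisfy $J(\sum_l\lambda_lu^l)\le\sum_l\lambda_lJ(u^l)$, although they need not be Pareto optimal.

**4.2 Theorem.** *Let $k\ge2$.*

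*(i) We have $c(k,k-1)=1-1/k$.*

*(ii) For $1\le q\le k/2$ we have*

$$c(k,k-q)\ge\Big(1-\frac1{\lfloor k/q\rfloor}\Big)^q\ge e^{-3q^2/k}.$$

*(iii) For $1\le q\le k-1$ we have*

$$c(k,k-q)\le\prod_{i=k-q+1}^k\frac{k-q}i\le e^{-q(q+1)/(2k)}.$$

*The upper bounds remain valid if only strongly convex quadratic cost functions on polytopes are allowed.*

*Proof.* Put $m:=k-q$ and

$$A':=\{x\ge0\mid r-x\in K\},\qquad A:=\overline{\{x\ge0\mid r-x\in\operatorname{conv}\mathcal B_m+\mathbb R_+^k\}}.$$

Both sets are anti-blocking. Their volumes are $\operatorname{HV}_r(\mathcal F)$ and $\operatorname{HV}_r(\operatorname{conv}\mathcal B_m)$, respectively.

Let $x\in A'$, and let $\tilde x$ arise from $x$ by setting the coordinates outside an $m$-element set $I$ to zero. Lemma 2.3 provides $b\in\mathcal B_m$ with $b_i\le r_i-x_i$ for $i\in I$. Since also $b\le r$, we get $b\le r-\tilde x$, that is, $\tilde x\in A$. Corollary 3.5 now gives the first inequality in (ii). The second follows from $\lfloor k/q\rfloor\ge k/(2q)$ and from $1-s\ge4^{-s}$ on $[0,1/2]$.

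The first inequality in (iii) is shown in Example 6.1. For the second, write the factors as $1-l/(m+l)\le e^{-l/k}$ for $l=1,\dots,q$. Taking $q=1$ in (ii) and (iii) proves (i). □

The two exponential bounds locate the level at which the hierarchy can be stopped.

**4.3 Corollary.** *Let $1\le q_k\le k-1$ and $k\to\infty$. Then $c(k,k-q_k)\to1$ if and only if $q_k/\sqrt k\to0$. Moreover, $c(k,k-q_k)\to0$ if and only if $q_k/\sqrt k\to\infty$.*

**4.4 Remark.** Two problems with the same set $\mathcal B$ and a common anchor have hypervolumes within the factor $k/(k-1)$ of each other. Example 6.1 gives pairs with identical subproblem solutions that approach this factor. Hence no other use of $\mathcal B$ can certify a larger fraction of the hypervolume on all problems.

## 5. Optimal Choice of the Reference Points

We now consider the last level of the hierarchy. As in [BV19, Theorem 5.6], the subproblems are assumed to be solved completely. Section 5.3 relaxes this.

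**2 Assumption.** *The Pareto front $\mathcal F$ is compact.*

Under Assumption 1, this holds for instance for strongly convex, twice continuously differentiable cost functions [BV19, Theorems 3.5 and 3.6].

### 5.1. The Reference Surface

Let $\mathcal F$ be bounded, so that $v$ is continuous. Define

$$\tau(y):=\max_{\alpha\in\Delta_k}\big(v(\alpha)-\langle\alpha,y\rangle\big),\qquad\hat\tau(y):=\max_{\alpha\in\partial\Delta_k}\big(v(\alpha)-\langle\alpha,y\rangle\big).$$

Both functions are convex and $1$-Lipschitz, and both decrease by $t$ when $t\mathbf 1$ is added to $y$. Clearly $\hat\tau\le\tau$, and separation gives $K=\{\tau\le0\}$. The set $\widehat K:=\{\hat\tau\le0\}$ has boundary $\{\hat\tau=0\}$. It is the intersection of the $k$ cylinders over the coordinate projections of $K$.

**5.1 Definition.** The **reference surface** is

$$\widehat{\mathcal F}:=S\cup\mathcal B,\qquad\text{where }S:=\partial\widehat K\setminus(\mathcal B+\mathbb R^k_+).$$

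For $\alpha\in\partial\Delta_k$ we have $v(\alpha)=\min_{b\in\mathcal B}\langle\alpha,b\rangle$. Thus $\widehat{\mathcal F}$ depends only on $\mathcal B$.

**5.2 Lemma.** *Suppose that Assumption 1 holds and that $\mathcal F$ is bounded. Let $\Sigma:=K\cap\partial\widehat K$, and let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$.*

*(i) We have*

$$\Sigma=\{b+d\mid\alpha\in\partial\Delta_k,\ b\in F_{opt}(\alpha),\ d\ge0,\ \langle\alpha,d\rangle=0\}.$$

*The set of minimal elements of $\Sigma$ is $\mathcal B$, and $S=\partial\widehat K\setminus K$.*

*(ii) Put $\Omega:=\mathbf 1^\perp\setminus\pi(\Sigma)$ and $X:=\Omega\cup\pi(\mathcal B)$. Then $\Omega$ is open in $\mathbf 1^\perp$, $\pi(S)=\Omega$, and*

$$\mathcal F=\{x+\tau(x)\mathbf 1\mid x\in X\},\qquad\widehat{\mathcal F}=\{x+\hat\tau(x)\mathbf 1\mid x\in X\}.\tag{4}$$

*In particular, if one of $X$, $\mathcal F$, $\widehat{\mathcal F}$ is compact, then all three are.*

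*(iii) We have $P(\widehat{\mathcal F})=\mathcal F$.*

*Proof.* (i) A point $y\in K$ lies in $\Sigma$ if and only if $\langle\alpha,y\rangle=v(\alpha)$ for some $\alpha\in\partial\Delta_k$. In that case every $b\in\mathcal F$ with $b\le y$ satisfies $b\in F_{opt}(\alpha)$ and $\langle\alpha,y-b\rangle=0$. This proves the formula. The other claims follow from $\mathcal B\subset\Sigma\subset\mathcal B+\mathbb R_+^k\subset K$ and $\mathcal B\subset\mathcal F$.

(ii) For $x\in\mathbf 1^\perp$, the point $x+\hat\tau(x)\mathbf 1$ lies in $K$ exactly when $\hat\tau(x)=\tau(x)$. Hence $\Omega=\{x\in\mathbf 1^\perp\mid\hat\tau(x)<\tau(x)\}$, and $S$ is the part of $\partial\widehat K$ over $\Omega$.

Every $y\in\mathcal F\setminus\mathcal B$ satisfies $\hat\tau(y)<\tau(y)=0$. Conversely, a point with this property minimizes a strictly positive weighted sum on $K$, so it lies in $\mathcal F\setminus\mathcal B$. Thus $\mathcal F\setminus\mathcal B$ is the part of $\partial K$ over $\Omega$. On $\mathcal B$ both $\tau$ and $\hat\tau$ vanish, and (4) follows.

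(iii) The map $P$ fixes $\mathcal B$. For $z\in S$, the weight $\alpha$ from (F3) satisfies $\langle\alpha,z\rangle<v(\alpha)$. Since $z\in\widehat K$, this forces $\alpha>0$, and so $P(z)\in\mathcal F$.

Conversely, let $y\in F_{opt}(\alpha)\setminus\mathcal B$. Then $\hat\tau(y)<0$. Also $\hat\tau(y-t\alpha)\to\infty$ as $t\to\infty$, because $\hat\tau(z)\ge v(e_i)-z_i$ for all $i$. Hence $z:=y-t\alpha\in\partial\widehat K$ for some $t>0$. This point is not in $K$, so $z\in S$, and $P(z)=y$ by (F3). □

**5.3 Definition.** An **$\varepsilon$-net** of $Y$ is a set $Z\subset Y$ such that every point of $Y$ is within distance $\varepsilon$ of a point of $Z$. For compact $Y$, let $\operatorname{cov}_\varepsilon(Y)$ be the least size of an $\varepsilon$-net. For compact $Y\supset\mathcal B$, let $n_\varepsilon(Y)$ be the least number of points that must be added to $\mathcal B$ to obtain an $\varepsilon$-net of $Y$. Finally, $\mathcal P(\mathcal B)$ is the class of all problems that satisfy Assumptions 1 and 2 and have the subproblem solutions $\mathcal B$.

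**5.4 Theorem.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

*(i) There is a set $Z\subset S$ of $n_\varepsilon(\widehat{\mathcal F})$ points, depending only on $\mathcal B$ and $\varepsilon$, with the following property. For every problem in $\mathcal P(\mathcal B)$, all points of $Z$ are Pareto admissible and $\mathcal B\cup P(Z)$ is an $\varepsilon$-net of its front.*

*(ii) Some problem in $\mathcal P(\mathcal B)$ has a front $\mathcal F'$ with $n_\varepsilon(\mathcal F')=n_\varepsilon(\widehat{\mathcal F})$.*

*Hence solving (ERPP) for all $z\in Z$ is worst-case optimal on $\mathcal P(\mathcal B)$ among all methods, adaptive or not, that obtain at most one Pareto optimal point per scalar problem.*

*Proof.* (i) Choose $Z$ attaining $n_\varepsilon(\widehat{\mathcal F})$. For every problem in the class, $P$ is $1$-Lipschitz, fixes $\mathcal B$, and maps $\widehat{\mathcal F}$ onto the front.

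(ii) The set $\mathcal B=\mathcal F\cap\{\hat\tau=0\}$ is compact. For $\delta>0$ consider the cost function $J(u)=u$ on the compact convex set

$$U_\delta:=\operatorname{conv}\big(\mathcal B\cup(\widehat{\mathcal F}+\delta\mathbf 1)\big).$$

We mark the objects of this problem by a superscript $\delta$.

Let $\alpha\in\partial\Delta_k$. The function $\langle\alpha,\cdot\rangle$ has minimum $v(\alpha)$ on $\mathcal B$ and is at least $v(\alpha)+\delta$ on $\widehat{\mathcal F}+\delta\mathbf 1$. So $v^\delta(\alpha)=v(\alpha)$, and all minimizers on $K^\delta$ lie in $\operatorname{conv}\mathcal B+\mathbb R_+^k\subset K$. This shows $\widehat K^\delta=\widehat K$ and $\Sigma^\delta\subset\Sigma$. Since $\Sigma\subset\mathcal B+\mathbb R^k_+\subset K^\delta$, we obtain $\Sigma^\delta=\Sigma$.

Lemma 5.2 now gives $\mathcal B^\delta=\mathcal B$ and $X^\delta=X$. In particular $\mathcal F^\delta$ is compact, and the problem belongs to $\mathcal P(\mathcal B)$. On $X$ we have $\hat\tau\le\tau^\delta\le\hat\tau+\delta$. By (4), $\mathcal F^\delta\to\widehat{\mathcal F}$ in the Hausdorff distance as $\delta\to0$.

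Suppose that $n_\varepsilon(\mathcal F^\delta)<n_\varepsilon(\widehat{\mathcal F})$ along a sequence $\delta\to0$. Along a subsequence, the number of added points is constant and each of them converges. Their limits and $\mathcal B$ form an $\varepsilon$-net of $\widehat{\mathcal F}$, which is a contradiction. Together with (i), this gives equality for all small $\delta$. □

### 5.2. The Unavoidable Oversampling

Next we compare $n_\varepsilon(\widehat{\mathcal F})$ with the number $n_\varepsilon(\mathcal F)$ that would suffice if the front were known. By *area* we mean the $(k-1)$-dimensional Hausdorff measure.

We use [ARVW22, Theorem 4], restated for covering numbers. There is a constant $\theta_k\in(0,\infty)$ such that every Lipschitz image $Y\subset\mathbb R^k$ of a compact subset of $\mathbb R^{k-1}$ satisfies

$$\lim_{\varepsilon\to0}\varepsilon^{k-1}\operatorname{cov}_\varepsilon(Y)=\theta_k\operatorname{area}(Y).\tag{5}$$

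**5.5 Lemma.** *Suppose that Assumptions 1 and 2 hold. For $Y\in\{\mathcal F,\widehat{\mathcal F}\}$, formula (5) remains true with $n_\varepsilon$ in place of $\operatorname{cov}_\varepsilon$.*

The proof is given in Appendix A.

**5.6 Theorem.** *(i) Suppose that Assumptions 1 and 2 hold. Then*

$$\operatorname{area}(\mathcal F)\le\operatorname{area}(\widehat{\mathcal F})\le\sqrt k\,\operatorname{area}(\mathcal F).\tag{6}$$

*If $\operatorname{area}(\mathcal F)>0$, then $\lim_{\varepsilon\to0}n_\varepsilon(\widehat{\mathcal F})/n_\varepsilon(\mathcal F)\le\sqrt k$.*

*(ii) Consider a method that solves a number $M(\mathcal B,\varepsilon)$ of scalar problems determined by $\mathcal B$ and $\varepsilon$, and obtains at most one Pareto optimal point from each. Suppose that these points and $\mathcal B$ form an $\varepsilon$-net of the front for all problems with strongly convex quadratic cost functions on polytopes. Then for every $\eta>0$ there is such a problem with $\operatorname{area}(\mathcal F)>0$ and*

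$$\liminf_{\varepsilon\to0}\frac{M(\mathcal B,\varepsilon)}{n_\varepsilon(\mathcal F)}\ge\sqrt k-\eta.$$

*Proof.* (i) The first inequality holds because $P$ is $1$-Lipschitz and maps $\widehat{\mathcal F}$ onto $\mathcal F$. For the second, use the parametrizations (4). At almost every $x\in\mathbf 1^\perp$, each of $\tau$ and $\hat\tau$ has a gradient of the form $-\alpha$ with $\alpha\in\Delta_k$. The corresponding area element is

$$\sqrt{1+k\,|\alpha-\mathbf 1/k|^2}=\sqrt k\,|\alpha|\in[1,\sqrt k].$$

Hence $\operatorname{area}(\widehat{\mathcal F})\le\sqrt k\operatorname{area}(X)\le\sqrt k\operatorname{area}(\mathcal F)$. The statement on the limit follows from Lemma 5.5.

(ii) Example 6.2 gives two such problems with the same $\mathcal B$ whose fronts $\mathcal F,\mathcal F'$ have positive area and satisfy $\operatorname{area}(\mathcal F')\ge(\sqrt k-\eta)\operatorname{area}(\mathcal F)$. The guarantee for the second problem forces $M(\mathcal B,\varepsilon)\ge n_\varepsilon(\mathcal F')$. Now apply Lemma 5.5 to both fronts. □

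Thus the oversampling observed in [BV19] cannot be removed by any grid that is built from the subproblem solutions and keeps the coverage guarantee. Part (ii) does not restrict methods that use the results of the last level to decide when to stop.

### 5.3. Finitely Many Subproblem Solutions

Let $\Lambda$ be a finite set of pairs $(\alpha',b')$ with $\alpha'\in\partial\Delta_k$ and $b'\in F_{opt}(\alpha')$. Call $\Lambda$ **$\delta$-dense** if for all $\alpha\in\partial\Delta_k$ and $b\in F_{opt}(\alpha)$ it contains a pair with $\operatorname{supp}\alpha'\subset\operatorname{supp}\alpha$ and $|b-b'|\le\delta$. Such sets exist for every $\delta>0$ when $\mathcal F$ is bounded.

Let $\mathcal B'$ be the set of vectors $b'$ that occur in $\Lambda$, and define

$$\begin{aligned}
\tau'(z)&:=\max_{\alpha\in\partial\Delta_k}\ \min_{b'\in\mathcal B'}\langle\alpha,b'-z\rangle,\\
\Sigma'&:=\{b'+d\mid(\alpha',b')\in\Lambda,\ d\ge0,\ \langle\alpha',d\rangle=0\},\\
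S'&:=\{z\mid\tau'(z)=\delta,\ \operatorname{dist}(z,\Sigma')>(\sqrt k+1)\delta\}.
\end{aligned}$$

Evaluating $\tau'$ amounts to solving $k$ linear programs.

**5.7 Theorem.** *Suppose that Assumptions 1 and 2 hold and that $\Lambda$ is $\delta$-dense. Then every point of $S'$ is Pareto admissible, and the Hausdorff distance between $S'\cup\mathcal B'$ and $\widehat{\mathcal F}$ is at most $5k\delta$.*

*For $\varepsilon>15k\delta$, the map $P$ sends every $(\varepsilon-5k\delta)$-net of $S'\cup\mathcal B'$ to an $\varepsilon$-net of $\mathcal F$. There is such a net with at most $\operatorname{cov}_{\varepsilon-15k\delta}(\widehat{\mathcal F})$ points.*

The proof is given in Appendix A. If $\delta=o(\varepsilon)$, the asymptotic bound of Theorem 5.6 (i) for the last level is therefore retained.

## 6. Examples

**6.1 Example** (hypervolume). Let $1\le m<k$, $0<\delta<1$ and $0<\mu<\delta/(2km)$. Put

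$$T:=\Big\{u\ge0\ \Big|\ \sum_iu_i\le1\Big\},\qquad T_m:=\Big\{u\ge0\ \Big|\ \sum_{i\in I}u_i\le1\text{ for all }I\text{ of size }m\Big\}.$$

On the region $u_1\ge\dots\ge u_k\ge u_{k+1}:=0$, substitute $t_i=u_i-u_{i+1}$. This preserves volume and turns $T_m$ into the simplex $\{t\ge0\mid\sum_i\min(i,m)\,t_i\le1\}$. Adding over the $k!$ orderings gives

$$\operatorname{vol}(T_m)=\frac1{m!\,m^{k-m}},\qquad\text{whereas }\operatorname{vol}(T)=\frac1{k!}.\tag{7}$$

Consider $J(u):=-u+\mu|u|^2\mathbf 1$ on the two admissible sets $T$ and $V:=\operatorname{conv}(T\cup(1-\delta)T_m)$. Both lie in $[0,1]^k$, so $r:=\mu k\mathbf 1$ is a common anchor.

Let $\alpha\in\Delta_k$ have at most $m$ nonzero entries, and let $\alpha_i\ge1/m$ be the largest one. Then $\langle\alpha,x\rangle\le\alpha_i$ on $T_m$. Any $u\in V\setminus T$ has the form $(1-\lambda)w+\lambda(1-\delta)x$ with $w\in T$, $x\in T_m$ and $\lambda>0$. The point $u':=(1-\lambda)w+\lambda e_i\in T$ satisfies

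$$\langle\alpha,J(u')-J(u)\rangle\le-\lambda\delta/m+2\mu k\lambda<0.$$

So the weighted sum has the same minimizer on $T$ and on $V$. This minimizer is unique and hence Pareto optimal for both problems. The two problems therefore have the same set $\mathcal B_m$.

Denote their fronts by $\mathcal F_T$ and $\mathcal F_V$. From $u\le r-J(u)\le u+\mu k\mathbf 1$ we get

$$\operatorname{HV}_r(\operatorname{conv}\mathcal B_m)\le\operatorname{HV}_r(\mathcal F_T)\le\frac{(1+\mu k^2)^k}{k!},\qquad\operatorname{HV}_r(\mathcal F_V)\ge\frac{(1-\delta)^k}{m!\,m^{k-m}}.$$

Letting $\delta\to0$ yields $c(k,m)\le m!\,m^{k-m}/k!=\prod_{i=m+1}^km/i$.

**6.2 Example** (area). Let $0<a<1/k$ and $0<\mu<a/(2\sqrt k)$. Consider $J(u):=u+\mu|u|^2\mathbf 1$ on the admissible sets $\Delta_k$ and $V:=\operatorname{conv}(\Delta_k\cup\{a\mathbf 1\})$. Call the fronts $\mathcal F$ and $\mathcal F'$. Both admissible sets lie in the unit ball, where $J$ changes distances by a factor between $1-a$ and $1+a$.

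Let $\alpha\in\Delta_k$ with $\alpha_j=0$. Every $u\in V\setminus\partial\Delta_k$ can be written as $(1-\lambda)w+\lambda a'\mathbf 1$ with $w\in\partial\Delta_k$, $\lambda>0$ and $a\le a'\le1/k$. Put $u':=(1-\lambda)w+\lambda e_j\in\Delta_k$. Then $|u'-u|\le\lambda$, and hence

$$\langle\alpha,J(u')-J(u)\rangle\le-\lambda a+2\mu\lambda<0.$$

So for both admissible sets the unique minimizer lies in $\partial\Delta_k$. The two problems therefore have the same set $\mathcal B$.

Next we show that each facet $V_j:=\operatorname{conv}(\{a\mathbf 1\}\cup\{e_i\mid i\ne j\})$ is Pareto optimal in $V$. Its points minimize $\langle\beta,\cdot\rangle$ on $V$, where $\beta_i:=a$ for $i\ne j$ and $\beta_j:=1-(k-1)a>a$. Let $u\in V_j$ and $u+d\in V$ with $J(u+d)\le J(u)$. Then

$$d\le s\mathbf 1\quad\text{with }s:=\mu(|u|^2-|u+d|^2)\le2\mu|d|.$$

Since $\langle\beta,d\rangle\ge0$, we obtain $0\le s-d_i\le s/a$ for all $i$. Therefore $|d|\le\sqrt k\,s/a\le(2\mu\sqrt k/a)|d|$, which forces $d=0$.

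We have shown $\mathcal F'\supset J(\bigcup_jV_j)$, while $\mathcal F\subset J(\Delta_k)$. The simplex $\Delta_k$ has area $\sqrt k/(k-1)!$. As $a\to0$, the area of $\bigcup_jV_j$ tends to $k/(k-1)!$. Both problems have the same reference surface, so (6) gives $\operatorname{area}(\mathcal F)\ge\operatorname{area}(\mathcal F')/\sqrt k>0$. Altogether,

$$\operatorname{area}(\mathcal F')/\operatorname{area}(\mathcal F)\to\sqrt k\quad\text{as }a\to0.$$

**6.3 Example** (comparison with the shifted orthant). Let $J(u)=u$ on the Euclidean unit ball, whose volume we denote by $\omega_k$. The front is $\{y\le0\mid|y|=1\}$ and has area $2^{-k}k\omega_k$. By (F3), the Pareto admissible points are the $z\le0$ with $|z|\ge1$.

In [BV19] the reference points lie on $D=\partial(-\mathbf 1-\tilde d+\mathbb R_+^k)$ for a shift $\tilde d>0$. The Pareto admissible part of $D$ consists of $k$ boxes, each of area greater than one. By (5), an $\varepsilon$-net of this part is asymptotically at least $2^k/\omega_k$ times as large as an optimal $\varepsilon$-net of the front. This factor exceeds $3$ for $k=4$ and $400$ for $k=10$, and it grows like $k^{k/2-o(k)}$.

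In contrast, a point of $\widehat K$ with a nonnegative coordinate already lies in $K$. So $S$ lies in the negative orthant, on the boundary of the convex body $\{z\mid|z^{(j)}|\le1\text{ for all }j\}$. This body is symmetric in the coordinate hyperplanes and lies in the ball of radius $\sqrt{k/(k-1)}$. Since the surface area of convex bodies is monotone under inclusion,

$$\frac{\operatorname{area}(\widehat{\mathcal F})}{\operatorname{area}(\mathcal F)}\le\Big(\frac k{k-1}\Big)^{(k-1)/2}<\sqrt e\qquad\text{for all }k.$$

## 7. Conclusion and Outlook

For a convex problem with compact front, the subproblem solutions determine

(i) the hypervolume, measured from any anchor, up to the sharp factor $k/(k-1)$;

(ii) the area of the front up to the sharp factor $\sqrt k$.

So the last level of the hierarchy adds little hypervolume when $k$ is large, while the number of points needed to cover the front becomes harder to predict. In the worst case over $\mathcal P(\mathcal B)$, the Euclidean scalarization of [BV19] cannot be improved once its reference points are placed on $\widehat{\mathcal F}$.

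Two questions remain open.

* We conjecture that $c(k,m)=m!\,m^{k-m}/k!$ for all $m$. Theorem 4.2 proves this for $m=k-1$. For $k/2\le m\le k-2$ it determines $\log c(k,m)$ only up to an absolute constant factor.
* Section 5 counts only the scalar problems of the last level. It does not bound the cost of producing a $\delta$-dense set $\Lambda$ or of constructing a nearly optimal net of the reference surface.

## Appendix A. Remaining Proofs of Section 5

**Proof of Lemma 5.5.** By (4), formula (5) applies to $\mathcal F$, $\widehat{\mathcal F}$ and $\mathcal B$. We first show that $\operatorname{area}(\mathcal B)=0$.

Let $K_j\subset\mathbb R^{k-1}$ arise from $K$ by deleting coordinate $j$. If $\alpha_j=0$, then $F_{opt}(\alpha)$ lies in the cylinder $C_j$ over $\partial K_j$ with direction $e_j$. Like $\partial K$, the set $\partial K_j$ is a Lipschitz graph. So $C_j$ has an injective Lipschitz parametrization by $\mathbb R^{k-2}\times\mathbb R$ whose last variable is $y_j$.

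A line parallel to $e_j$ contains at most one point of $\mathcal F$. By Fubini's theorem, the preimage of $\mathcal F\cap C_j$, which is a closed set, has measure zero. Hence $\mathcal B\subset\bigcup_j(\mathcal F\cap C_j)$ has area zero.

The points of $Y$ within distance $\varepsilon$ of $\mathcal B$ lie in $\operatorname{cov}_\varepsilon(\mathcal B)$ balls of radius $2\varepsilon$. By volume comparison, the part of $Y$ in each such ball has an $\varepsilon$-net of at most $5^k$ points. Therefore

$$n_\varepsilon(Y)\le\operatorname{cov}_\varepsilon(Y)\le n_\varepsilon(Y)+5^k\operatorname{cov}_\varepsilon(\mathcal B).$$

The last term is $o(\varepsilon^{1-k})$ by (5). □

**Proof of Theorem 5.7.** Density of $\Lambda$ gives $\hat\tau\le\tau'\le\hat\tau+\delta$. By Lemma 5.2 (i), $\Sigma'\subset\Sigma$, and every point of $\Sigma$ is within $\delta$ of $\Sigma'$. Consequently every $z\in S'$ satisfies

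$$0\le\hat\tau(z)\le\delta,\qquad\operatorname{dist}(z,\Sigma)>\sqrt k\,\delta.\tag{8}$$

*Admissibility.* Let $z\in S'$. Then $z\notin K$, since otherwise $z\in\Sigma$. Let $\alpha$ be the weight from (F3). If $\alpha\in\partial\Delta_k$, then $P(z)\in\Sigma$ and

$$|P(z)-z|=\frac{v(\alpha)-\langle\alpha,z\rangle}{|\alpha|}\le\sqrt k\,\delta,$$

contrary to (8). Hence $\alpha>0$ and $P(z)\in\mathcal F$.

*Distance to $\widehat{\mathcal F}$.* For $z\in S'$, the point $z+\hat\tau(z)\mathbf 1\in\partial\widehat K$ is within $\sqrt k\,\delta$ of $z$. By (8) it is not in $\Sigma$, so it lies in $S$. Moreover, $\mathcal B'\subset\widehat{\mathcal F}$.

*Distance from $\widehat{\mathcal F}$.* Points of $\mathcal B$ are within $\delta$ of $\mathcal B'$. For $s\in S$ there is $t\in[0,\delta]$ with $\tau'(s-t\mathbf 1)=\delta$. If $s-t\mathbf 1\in S'$, we are done. Otherwise there is $y\in\Sigma$ with $|s-y|\le(2\sqrt k+1)\delta$.

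The segment from $\pi(s)\in\Omega$ to $\pi(y)\notin\Omega$ contains a boundary point $x$ of $\Omega$. Since $X$ is compact and $\Omega$ is open, $x\in X\setminus\Omega=\pi(\mathcal B)$. Thus $x+\hat\tau(x)\mathbf 1\in\mathcal B$. The map $x\mapsto x+\hat\tau(x)\mathbf 1$ is $\sqrt{k+1}$-Lipschitz on $\mathbf 1^\perp$, so

$$\operatorname{dist}(s,\mathcal B')\le\big(\sqrt{k+1}\,(2\sqrt k+1)+1\big)\delta\le5k\delta.$$

*Nets.* Let $Z$ be an $(\varepsilon-5k\delta)$-net of $S'\cup\mathcal B'$. Then $P(Z)\subset\mathcal F$, and every point of $\widehat{\mathcal F}$ is within $\varepsilon$ of a point of $Z$. By (F3) and Lemma 5.2 (iii), $P(Z)$ is an $\varepsilon$-net of $\mathcal F$.

To obtain $Z$ of the stated size, take an optimal $(\varepsilon-15k\delta)$-net of $\widehat{\mathcal F}$ and move each of its points by at most $5k\delta$ into $S'\cup\mathcal B'$. □
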